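# 3-WL Expressivity without Dense Pair Representations: Near-Linear Time for Small Color Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers such as GRIT store a representation for each of the $n^2$ node pairs. Their expressive power is bounded by the 3-WL test, whose classical implementation takes $O(n^3\log n)$ time. We show that neither cost is needed when color refinement leaves small classes.

For a graph with $m$ edges, discrete attributes, and color classes of size at most $b$, we compute an invariant exactly as strong as 3-WL in deterministic time $(n+m)\,b^{O(1)}\log^4 n$. Each node stores its relation to $O(b^2\log n)$ landmarks, and the stable color of any pair is read off from their common landmarks. For polylogarithmic $b$, this gives more than GRIT's distinguishing power in near-linear time.

Two conditional lower bounds complement the algorithm. Under the Strong Exponential Time Hypothesis, the *weaker* random walk test used to analyze GRIT needs essentially quadratic time, even on sparse graphs with bounded color classes. Under a triangle detection hypothesis, the factor $b^{O(1)}$ cannot be replaced by $b^{o(1)}$.

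## 1 Introduction

Relative positional encodings allow a Transformer to use graph structure without message passing. GRIT (Ma et al., 2023) initializes every node pair with relative random walk probabilities (RRWP) and updates all pairs in every layer. Its authors left two questions open: how expressive such a model can be, and whether its $n^2$ scaling can be avoided.

The first question now has a general answer. Random walk and spectral encodings are strictly bounded by 3-WL (Zhang et al., 2024). The second appears to involve a trade-off. Message passing costs linear time per layer, pair representations cost quadratic time, and the standard 3-WL architectures aggregate over all node triples (Maron et al., 2019; Müller et al., 2024).

We show that this trade-off disappears when color refinement leaves small classes. Such graphs are not easy instances for pair refinement. They include the colored graphs of Cai et al. (1992) and those on which 3-WL needs $\Omega(n)$ rounds (Fürer, 2001). We prove three results.

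**(a) Near-linear 3-WL.** Let $b(v)$ be the size of the color class of node $v$. A deterministic algorithm computes the full 3-WL information, in implicit form, in time
$$O\Big(\log^4 n\sum_v(1+\deg v)\,b(v)^{C}\Big)$$
for an absolute constant $C$ (Theorem 3.1). On sparse graphs with bounded classes, this improves the classical bound by a factor of almost $n^2$ and is optimal up to logarithms.

**(b) The weaker test is more expensive.** Under the Strong Exponential Time Hypothesis (SETH), the RRWP test of Ma et al. needs essentially quadratic time on sparse graphs with bounded classes (Theorem 4.1).

**(c) The class size matters.** On unrestricted graphs, deciding 3-WL equivalence is at least as hard as detecting a 4-cycle (Theorem 4.2).

The algorithm treats the stable coloring as a matrix algebra. A color class of size $b$ meets at most $b$ simple components of this algebra. One landmark per component accounts for all matrix products, and a short list of representatives per pair of landmarks accounts for all entrywise products.

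## 2 Related Work

**Expressive Power of Graph Transformers.** Zhang et al. (2023a) introduced the generalized distance test GD-WL. Ma et al. (2023) proved that it is stronger with RRWP than with shortest path distances. Black et al. (2024) and Zhang et al. (2024) compare many further encodings. We use the known 3-WL upper bound and study the cost of reaching it.

**Sparse Higher-Order Models.** Local variants of pair refinement aggregate only along edges (Morris et al., 2020). They keep $n^2$ states and are strictly weaker than 3-WL (Zhang et al., 2023b). Our algorithm chooses its pairs adaptively and loses no distinguishing power.

**Complexity of Weisfeiler–Leman.** The best published running time we know for 3-WL is $O(n^3\log n)$ (Immerman and Lander, 1990). Skresanov (2021) gives a randomized variant based on matrix multiplication. Lichter et al. (2019) used semisimple algebras to bound the number of rounds, which Döring and Neuen (2026) reduced to $O(n)$. Fuhlbrück et al. (2021) study which graphs with small color classes the test identifies. The unconditional time lower bounds of OpenAI (2026) concern large dimensions.

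**Borrowed Techniques.** Merging equivalent objects and looking up pairs of their names is the method of congruence closure (Downey et al., 1980), which we adapt to matrix algebras. Answering pair queries through common landmarks follows 2-hop labeling (Cohen et al., 2003). Both lower bounds use parity gadgets in the style of Cai et al. (1992).

## 3 Methodology and Theory

We first state the guarantee and then describe the three parts of the algorithm. All proofs are in Appendix A.

### 3.1 Landmark Encodings

Graphs are undirected, with $n\ge2$ nodes and $m$ edges. Nodes and edges may carry discrete attributes. We work on a word RAM, and each attribute fits in one word.

We use 3-WL in its folklore form, also called 2-FWL. The initial color $\chi^0(x,y)$ records equality, adjacency and attributes, and
$$\chi^{t+1}(x,y)=\Big(\chi^t(x,y),\ \{\!\{(\chi^t(x,z),\chi^t(z,y)):z\in V\}\!\}\Big).$$
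Two pairs, possibly from different graphs, have the same *stable color* if their colors agree for every $t$. We write $G\equiv H$ if the multisets of stable colors agree. This holds as soon as the graphs share one stable color.

A *cell* is a class of the stable partition produced by color refinement (1-WL) with attributes. Let $b(v)$ be the size of the cell containing $v$.

We add an isolated virtual node with a fresh attribute and call its cell $O$. This does not change which original pairs have equal stable colors.

**Theorem 3.1.** There are an absolute constant $C$ and a deterministic algorithm with the following properties. On any graph $G$, it runs in time
$$O\Big(\log^4 n\sum_{v}(1+\deg v)\,b(v)^C\Big).$$
It outputs a string $\mathrm{fp}(G)$ and, for each node $x$, a set $\mathrm{Lm}(x)$ of $O(b(x)^2\log n)$ landmark nodes with colors $c(x,z)$ for $z\in\mathrm{Lm}(x)$. Define
$$\mathrm{enc}(x,y)=\{\!\{(c(x,z),c(y,z)):z\in \mathrm{Lm}(x)\cap\mathrm{Lm}(y)\}\!\}.$$
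Then, for all graphs $G$ and $H$:

- **(a)** $\mathrm{fp}(G)=\mathrm{fp}(H)$ if and only if $G\equiv H$.
- **(b)** A pair of $G$ and a pair of $H$ have the same stable color if and only if $\mathrm{fp}(G)=\mathrm{fp}(H)$ and their encodings agree.

Each graph is processed separately, so the fingerprints $\mathrm{fp}$ can be compared across a dataset.

#### 3.1.1 Theory: Landmark Encodings Determine GRIT

Recall that RRWP assigns to $(x,y)$ the vector $[I,M,\dots,M^{K-1}]_{x,y}$, where $M=D^{-1}A$ is the random walk matrix.

**Corollary 3.2.** Fix a GRIT network of any depth, width and walk length, with fixed normalization statistics. Its representation of a pair $(x,y)$ is a function of $(\mathrm{fp}(G),\mathrm{enc}(x,y))$. Its representation of a node $x$ is a function of $(\mathrm{fp}(G),\mathrm{enc}(x,x))$. Its pooled output is a function of $\mathrm{fp}(G)$.

The corollary concerns distinguishing power. It does not provide a fast way to evaluate a given network.

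### 3.2 Refinement on Sparse Patches

Let $W(G)$ be the space of rational matrices that are constant on stable colors, and let $\circ$ denote the entrywise product. We use three known facts. For the first two, see Chen and Ponomarenko (2019).

- **(F1)** $W(G)$ is the smallest space that contains the indicators of the initial colors and is closed under transposition, matrix product and $\circ$.
- **(F2)** $G\equiv H$ if and only if some linear bijection $\varphi:W(G)\to W(H)$ preserves these operations and matches the initial colors. Such a map matches equal stable colors and preserves traces.
- **(F3)** A rational matrix algebra closed under transposition is a direct sum of simple ideals. Their identity elements, the *primitive central idempotents*, are symmetric and can be computed in deterministic polynomial time (Friedl and Rónyai, 1985).

A product of matrix spaces always means the span of the products. We write $I_X$ for the identity on a cell $X$ and $J_{XY}$ for the all-ones block on $X\times Y$.

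The algorithm maintains a symmetric set of *links*, which are pairs of cells. Each link $(X,Y)$ carries a coloring of $X\times Y$, starting from $\chi^0$. Every color name includes the names of $X$ and $Y$. Let $S_{XY}$ be the span of the indicators of these colors.

Each cell $X$ has a growing set $\Lambda(X)$ of *landmark cells*, all linked to $X$. Initially $\Lambda(X)=\{X,O\}$, and any two cells joined by an edge are also linked.

A *patch* is a set $\{X,Y,L\}$ in which $(X,Y)$ is a link and $L\in\Lambda(X)\cap\Lambda(Y)$. The three cells need not be distinct. Any two cells of a patch are linked. Every link lies in a patch, because $O$ is a common landmark.

> **Rule 1 (close).** If the coloring of some patch is not stable, run 3-WL on the nodes of that patch, starting from its current coloring. Write the result back to its links.

### 3.3 Choosing Landmarks by Merging Components

Each cell $X$ has a set of *pieces*. These are nonzero, mutually orthogonal, symmetric projections in $S_{XX}$ that sum to $I_X$. Initially $I_X$ is the only piece.

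The pieces of all cells are partitioned into *clusters*, initially singletons. One member of each cluster is its *leader*. The *tier* of a cell $X$, and of its pieces, is $\lfloor\log_2|X|\rfloor$.

> **Rule 2 (split).** In all cells simultaneously, replace each piece by its nonzero products with the primitive central idempotents of $S_{XX}$. Discard every cluster in which a piece was split. Make each new piece a singleton cluster.

We will show that if one member of a cluster splits, then all do. Thus every piece always belongs to a cluster.

> **Rule 3 (merge).** Suppose $(X,Y)$ is a link, $e$ and $f$ are pieces of $X$ and $Y$ in different clusters, and $eS_{XY}f\ne0$. Merge the two clusters. Keep the leader of lower tier, or that of the larger cluster if the tiers agree. Add this leader's cell to $\Lambda(Z)$ for every cell $Z$ containing a piece of the other cluster.

### 3.4 Entrywise Products through Representatives

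Two distant cells that share two landmarks can acquire a new relation through an entrywise product. There may be quadratically many such pairs of cells, so we link only a spanning subset.

For matrices $A\in S_{XL}$ and $A'\in S_{XL'}$, let $A*A'$ be the matrix whose row $x$ is $A_{x,\cdot}\otimes A'_{x,\cdot}$. Then
$$(AB^\top)\circ(A'B'^\top)=(A*A')(B*B')^\top.\tag{1}$$
For $L,L'\in\Lambda(X)$, let $U(X;L,L')\subseteq\mathbb Q^{L\times L'}$ be the span of the rows of all such matrices $A*A'$.

For each pair $(L,L')$ and tier $j$, we keep a set $\mathcal R(L,L',j)$ of *representative* cells and a subspace $U^*(L,L',j)$. They start empty and zero, and are created only when needed.

> **Rule 4 (represent).** Suppose $X$ has tier $j$, $L,L'\in\Lambda(X)$, and $U(X;L,L')\not\subseteq U^*(L,L',j)$. Add $X$ to $\mathcal R(L,L',j)$ and add $U(X;L,L')$ to $U^*(L,L',j)$.
>
> **Rule 5 (link).** If $L,L'\in\Lambda(Y)$ and $j\le\mathrm{tier}(Y)$, link $Y$ to each member of $\mathcal R(L,L',j)$.

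The algorithm repeatedly applies the first rule that changes its state, breaking all ties by names. When it stops, $\mathrm{Lm}(x)$ is the union of the cells in $\Lambda(X)$, where $x\in X$. The colors $c(x,z)$ are those of the links.

#### 3.4.1 Theory: Local Closure Implies Global Closure

We state the central step for arbitrary spaces of matrices, since we will also apply it to two graphs at once.

**Proposition 3.3.** Consider cells, a symmetric set of links containing every $(X,X)$, sets $\Lambda(X)$ of cells linked to $X$, and spaces $S_{XY}\subseteq\mathbb Q^{X\times Y}$ on the links. Assume the following.

- **(C1)** $I_X\in S_{XX}$, $S_{YX}=S_{XY}^\top$, and each $S_{XY}$ is closed under $\circ$.
- **(C2)** For each link $(X,Y)$ and $L\in\Lambda(X)\cap\Lambda(Y)$, we have $S_{XY}S_{YL}\subseteq S_{XL}$ and $S_{XL}S_{LY}\subseteq S_{XY}$.
- **(C3)** There are cells $L_\kappa$ and symmetric projections $P_{X,\kappa}\in S_{XX}$ with $\sum_\kappa P_{X,\kappa}=I_X$. They satisfy $P_{X,\kappa}g=gP_{Y,\kappa}$ for all $g\in S_{XY}$. If $P_{X,\kappa}\neq0$, then $L_\kappa\in\Lambda(X)$ and $P_{X,\kappa}\in S_{XL_\kappa}S_{L_\kappa X}$.
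- **(C4)** For any cells $X,Y$ and $L,L'\in\Lambda(X)\cap\Lambda(Y)$, there is a set $\mathcal R$ of cells that have $L,L'$ as landmarks and are linked to $X$, to $Y$ and to one another. Moreover, $\sum_{R\in\mathcal R}U(R;L,L')$ contains $U(X;L,L')$ or $U(Y;L,L')$.

Let $\mathcal A$ be the matrix algebra generated by all the $S_{XY}$. Then, for all cells $X,Y$, its $X\times Y$ block is
$$\mathcal A_{XY}=\sum_{L\in\Lambda(X)\cap\Lambda(Y)}S_{XL}S_{LY}.\tag{2}$$
On links, $\mathcal A_{XY}=S_{XY}$. Finally, $\mathcal A$ is closed under $\circ$.

## 4 Lower Bounds

### 4.1 The Random Walk Test Needs Quadratic Time

GD-WL with a pair encoding $d$ starts from the node attributes and iterates
$$\chi^{t+1}(x)=\{\!\{(d(x,y),\chi^t(y)):y\in V\}\!\}.$$
With RRWP it is weaker than 3-WL. Under SETH, it nevertheless has no analogue of Theorem 3.1.

**Theorem 4.1.** Assume SETH for randomized algorithms. For every $\varepsilon>0$ there is a constant $b$ with the following property. For node-attributed graphs $G,H$ with $n$ nodes, $O(n)$ edges and cells of size at most $b$, no $O(n^{2-\varepsilon})$-time algorithm distinguishes these two cases:

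- **(i)** GD-WL with RRWP does not separate $G$ and $H$ for any $K$.
- **(ii)** One round of GD-WL separates them, both with RRWP for $K=3$ and with shortest path distances.

The bound therefore applies to deciding equivalence under RRWP for every $K\geq3$, including $K=n$. It also applies to shortest path distances, which untruncated RRWP determines.

### 4.2 Large Cells Cannot Be Free

**Theorem 4.2.** A randomized near-linear-time reduction maps any graph $F$ with $m$ edges and no isolated nodes to node-attributed graphs $G,H$ with $O(m\log m)$ nodes and edges. If $F$ has no 4-cycle, then $G\equiv H$. Otherwise $G\not\equiv H$ with probability at least $1/2$.

Abboud et al. (2022) show that detecting a 4-cycle requires $\Omega(m^{1.1194})$ time, unless triangles in $n$-node graphs of maximum degree $\sqrt n$ can be detected in $O(n^{2-\delta})$ time for some $\delta>0$. Under their hypothesis, 3-WL equivalence has no $(n+m)^{1+o(1)}$-time algorithm on all graphs. In particular, $b(v)^C$ in Theorem 3.1 cannot be replaced by $b(v)^{o(1)}$.

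## 5 Conclusion

When color classes have polylogarithmic size, the full distinguishing power of 3-WL is available in near-linear time, without a table of all pairs. Under SETH, the weaker random walk test remains quadratic on such graphs. A more expressive invariant can thus be polynomially cheaper to compute.

The result has limitations. It gives no speedup on unattributed regular graphs, which have a single cell, and we have not optimized the exponent $C$. It is also a discrete preprocessing algorithm, and we report no experiments. Whether landmark encodings offer an inductive bias as useful as RRWP remains open.

## A Proofs of Theoretical Results

### A.1 Local Closure Implies Global Closure

*Proof of Proposition 3.3.* Put $T_{X,\kappa}=P_{X,\kappa}S_{XL_\kappa}$, interpreted as zero when $P_{X,\kappa}=0$. Applying (C2) to the link $(X,X)$ shows that $T_{X,\kappa}\subseteq S_{XL_\kappa}$ whenever $P_{X,\kappa}\ne0$.

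We claim that $gT_{Y,\kappa}\subseteq T_{X,\kappa}$ for every $g\in S_{XY}$. If either projection is zero, the left side is zero by (C3). Otherwise $L_\kappa$ is a common landmark, and
$$gP_{Y,\kappa}S_{YL_\kappa}=P_{X,\kappa}\,gS_{YL_\kappa}\subseteq P_{X,\kappa}S_{XL_\kappa}$$
by (C2). Induction on the length of a product now gives $\mathcal A_{XY}T_{Y,\kappa}\subseteq T_{X,\kappa}$ for all cells $X,Y$.

Multiply the last membership in (C3) by the projection on both sides. This gives $P_{Y,\kappa}\in T_{Y,\kappa}T_{Y,\kappa}^\top$. Hence
$$\mathcal A_{XY}=\mathcal A_{XY}I_Y\subseteq\sum_\kappa T_{X,\kappa}T_{Y,\kappa}^\top\subseteq\sum_{L\in\Lambda(X)\cap\Lambda(Y)}S_{XL}S_{LY}\subseteq\mathcal A_{XY}.$$
This proves (2). By (C2), it also proves $\mathcal A_{XY}=S_{XY}$ on links.

It remains to treat entrywise products. By (1), (2) and bilinearity, it suffices to show that $N_XN_Y^\top\in\mathcal A$, where
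$$N_X=A*A',\qquad N_Y=B*B',$$
with $A\in S_{XL}$, $A'\in S_{XL'}$, $B\in S_{YL}$ and $B'\in S_{YL'}$ for common landmarks $L,L'$.

If $X$ and $Y$ are linked, this follows from (1), (C2) and (C1).

In general, take $\mathcal R$ from (C4). Form a matrix $N$ by stacking the matrices $E*E'$ for all $R\in\mathcal R$, where $E$ and $E'$ range over bases of $S_{RL}$ and $S_{RL'}$. By the linked case, all blocks of $N_XN^\top$, $NN^\top$ and $NN_Y^\top$ lie in $\mathcal A$. The pseudoinverse $(NN^\top)^+$ is a rational polynomial in $NN^\top$, so its blocks lie in $\mathcal A$ too.

The matrix $N^\top(NN^\top)^+N$ is the orthogonal projection onto the row space of $N$. That space contains the rows of $N_X$ or those of $N_Y$. In either case,
$$N_XN_Y^\top=(N_XN^\top)(NN^\top)^+(NN_Y^\top)\in\mathcal A.\qquad\square$$

### A.2 Pieces and Clusters

Let $(X,Y)$ be a link, and let $e\in S_{XX}$ and $f\in S_{YY}$ be nonzero projections. Write $e\approx f$ if
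$$e\in S_{XY}\,f\,S_{YX}\quad\text{and}\quad f\in S_{YX}\,e\,S_{XY}.$$
The spaces only grow, so this relation persists once it holds.

Call $e$ *simple* if it lies in one simple ideal of $S_{XX}$. Rule 2 splits exactly the pieces that are not simple, and all pieces are simple afterwards.

**Lemma A.1.** Suppose all patches are stable.

1. The relation $\approx$ is transitive among projections in the cells of one patch.
2. If $e\approx f$, then $e$ is simple if and only if $f$ is.
3. For simple $e$ and $f$, we have $e\approx f$ if and only if $eS_{XY}f\ne0$.

*Proof.* Take a patch containing $X$ and $Y$. Its colors span an algebra $\mathcal B$ closed under transposition. The $X\times X$ block of $\mathcal Bf\mathcal B$ is $S_{XY}fS_{YX}$. Therefore $e\approx f$ exactly when $e$ and $f$ generate the same ideal of $\mathcal B$. This proves part 1.

Write $\mathcal B=\bigoplus_i\mathcal B_i$ with each $\mathcal B_i$ simple. Then $S_{XX}=\bigoplus_i I_X\mathcal B_iI_X$. Each nonzero summand is a corner of a simple algebra and is therefore simple. So $e$ is simple exactly when it generates a single $\mathcal B_i$, which proves part 2.

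If simple $e,f$ lie in different ideals, then $e\mathcal Bf=0$. If both lie in $\mathcal B_i$, then $\mathcal Be\mathcal Bf=\mathcal B_if\neq0$. Since $e\mathcal Bf=eS_{XY}f$, part 3 follows. $\square$

**Lemma A.2.** The following holds whenever all patches are stable. If a piece $e$ of $X$ has leader $\ell$ in cell $L$, then
$$L\in\Lambda(X),\qquad \mathrm{tier}(L)\le\mathrm{tier}(X),\qquad e\approx\ell.$$
Consequently, Rule 2 splits either every member of a cluster or none.

*Proof.* We use induction on the run. The consequence follows from the displayed invariant and Lemma A.1(2). Singleton clusters satisfy the invariant, so only Rule 3 needs checking.

Suppose it merges the clusters of $e$ in $X$ and $f$ in $Y$. Let their leaders be $\ell$ in $L$ and $\ell'$ in $L'$, and say $\ell'$ is kept. The landmark and tier conditions hold by construction.

Rules 1 and 2 were inapplicable, so $e\approx f$ by Lemma A.1(3). Let $g$ be any member of the losing cluster, in cell $Z$. After the merge, the sets
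$$\{X,Y,L'\},\qquad \{X,L,L'\},\qquad \{Z,L,L'\}$$
are patches. Rule 1 makes them stable before any piece is split. Transitivity in these three patches gives, in order, $e\approx\ell'$, $\ell\approx\ell'$ and $g\approx\ell'$. $\square$

**Lemma A.3.** Throughout the run, $|\Lambda(X)|=O(|X|\log n)$, and every $L\in\Lambda(X)$ has $|L|<2|X|$.

*Proof.* The size bound follows from the tier condition.

The pieces of $X$ form a splitting tree with at most $|X|$ leaves, so fewer than $2|X|$ ever exist. During the life of a piece, its cluster never shrinks and its leader's tier never rises. Each change of leader lowers that tier or at least doubles the cluster. A cluster has at most $n+1$ members, so each piece has $O(\log n)$ leaders. $\square$

### A.3 Running Time

Compute the cells by color refinement with the smaller-half rule (Berkholz et al., 2017). Name new classes in the sorted order of the attributes and neighbor counts that create them. Including the sorting of edge attributes, this takes $O((n+m)\log^2n)$ time.

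**Counting links and patches.** Assign an owner to each link:

- A link arising from an edge is owned by the larger cell.
- A link from $X$ to a landmark is owned by $X$.
- A link created for $Y$ by Rule 5 is owned by $Y$.

In each case, the other cell has less than twice the owner's size.

Each addition to $\mathcal R(L,L',j)$ increases $\dim U^*(L,L',j)$, so this set has at most $|L||L'|$ members. Put $\mathrm{vol}(X)=\sum_{v\in X}\deg v$. By Lemma A.3, a cell $X$ owns at most
$$\mathrm{vol}(X)+|X|^{O(1)}\,O(\log^2n)$$
links. This bound holds even if repeated requests for the same link are counted.

Each of these links defines $O(|X|\log n)$ patches, each with fewer than $5|X|$ nodes. Charge these patches to $X$.

**Applying the rules.** Store all objects and work queues in balanced search trees, at a cost of $O(\log n)$ per access.

- *Finding patches.* When a link is created, scan its owner's landmarks. When a cell gains a landmark, scan its links. A link owned by $X$ is scanned $O(|X|\log n)$ times.
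- *Rule 1.* Queue a patch when it is created or one of its blocks is strictly refined. This happens $O(|X|^2)$ times, and each run of 3-WL costs $|X|^{O(1)}$.
- *Rule 2.* Process $X$ initially and whenever $S_{XX}$ has changed. By (F3), this takes polynomial time in $|X|$. Each piece is a product of at most $|X|$ computed idempotents, so its bit length is polynomial in $|X|$.
- *Rule 3.* Test a link's pairs of pieces when the link is created, its block changes, or the pieces at either end change. Queue the pairs with $eS_{XY}f\neq0$. Each queue entry is handled once, since surviving pieces never separate after merging. Updating leaders is covered by the count in Lemma A.3.
- *Rule 4.* Examine $(X,L,L')$ when it first appears and whenever $S_{XL}$ or $S_{XL'}$ changes. Each examination is a rank computation on 0/1 vectors of length less than $4|X|^2$.
- *Rule 5.* Keep the cells with landmarks $L,L'$ in lists indexed by tier. Each requested link is then found at the cost of an access.

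All these quantities are finite, so the algorithm terminates. The work charged to $X$ is $(1+\mathrm{vol}(X))\,|X|^{O(1)}\,O(\log^4n)$. Summing over cells gives the time bound of Theorem 3.1. Lemma A.3 gives the bound on $|\mathrm{Lm}(x)|$.

### A.4 Correctness and the Fingerprint

*Proof of Theorem 3.1.* The resource bounds were proved above.

**The final state generates $W(G)$.** Conditions (C1) and (C2) hold because all patches are stable.

For (C3), let $\kappa$ range over the clusters. Let $L_\kappa$ be the leader's cell, and let $P_{X,\kappa}$ be the sum of the pieces of $X$ in $\kappa$. Rule 3 is inapplicable, so $P_{X,\kappa}S_{XY}P_{Y,\kappa'}=0$ for $\kappa\ne\kappa'$. This gives the commutation relation, and Lemma A.2 gives the rest.

For (C4), assume $\mathrm{tier}(X)\le\mathrm{tier}(Y)$ and take $\mathcal R=\mathcal R(L,L',\mathrm{tier}(X))$. Rules 4 and 5 are inapplicable, and the spaces $U(R;L,L')$ only grow. So the required inclusion and links are present.

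Let $\mathcal A$ be the algebra of Proposition 3.3. Each $I_X$ belongs to $W(G)$, and Rule 1 only takes level sets of products of matrices already in $W(G)$. Hence $\mathcal A\subseteq W(G)$.

Conversely, $\mathcal A$ contains the initial colors on links. An unlinked block has one initial color, whose indicator on that block is $J_{XY}=J_{XO}J_{OY}\in\mathcal A$. By (F1) and Proposition 3.3, $\mathcal A=W(G)$.

Write $A_c$ for the indicator of a link color $c$. By (2), $W(G)$ is spanned by the products $A_cA_{c'}^\top$ through common landmark cells. Their entries at $(x,y)$ are precisely the multiplicities in $\mathrm{enc}(x,y)$. Within one graph, equal encodings are therefore equivalent to equal stable colors.

**The fingerprint.** In Rule 1, rename the colors of each block in lexicographic order after every round. Name pieces by their time of creation and their coefficient vectors in the color basis. Let $\mathrm{fp}(G)$ list, in order of names:

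- the cells and their sizes, the links, and the sets $\Lambda(X)$ and $\mathcal R(L,L',j)$;
- the initial color and the transpose of every link color;
- the structure constants of every patch algebra in its color basis;
- the cells $L_\kappa$ and the coefficients of the nonzero $P_{X,\kappa}$.

This list can be written within the time bound.

**Equivalent graphs have equal fingerprints.** Let $\varphi$ be as in (F2). Color refinement reads only attributes, class sizes and neighbor counts. It therefore gives corresponding cells the same names in $G$ and $H$.

We show by induction that the two runs make the same decisions, and that $\varphi$ matches equally named colors and pieces.

- Rule 1 takes level sets of products. The map $\varphi$ preserves products and the value of a matrix on each stable color.
- Rules 2 and 3 use central idempotents, products, zero tests and sizes. All are preserved.
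- Rule 4 compares ranks of matrices $N$ obtained by stacking blocks $A*A'$. By (1), the blocks of $NN^\top$ lie in $W(G)$ and are mapped to their counterparts. So $NN^\top$ and its counterpart have equal traces of all powers. Being symmetric, they have equal ranks.
- Rule 5 uses only names and tiers.

Thus $\mathrm{fp}(G)=\mathrm{fp}(H)$, and $\varphi(A_c^G)=A_c^H$ for every link color $c$.

**Equal fingerprints imply equivalence.** On the disjoint union of the two node sets, merge equally named cells. For each link, define
$$\widehat S_{XY}=\mathrm{span}\{A_c^G\oplus A_c^H: c\text{ is a color of the link }(X,Y)\}.$$

We check the four conditions. Conditions (C1) and (C2) hold because the initial colors, transposes and structure constants agree.

For (C3), use $P^G_{X,\kappa}\oplus P^H_{X,\kappa}$. Its two components have equal coefficients, and each satisfies the commutation relation. An expression for $P^G_{X,\kappa}$ in $S_{XL_\kappa}S_{L_\kappa X}$ also holds in $H$, because the structure constants agree.

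For (C4), each row space is the direct sum of the corresponding row spaces in $G$ and $H$. The representatives agree, so the required inclusion holds.

Proposition 3.3 gives an algebra $\widehat{\mathcal A}\subseteq W(G)\oplus W(H)$, closed under transposition and $\circ$, with $\widehat{\mathcal A}_{XX}=\widehat S_{XX}$. It projects onto both summands, because the link colors generate them.

Both projections are injective. Indeed, if $0\oplus B\in\widehat{\mathcal A}_{XY}$, then $0\oplus BB^\top\in\widehat S_{XX}$. Every color occurs in both graphs, so $BB^\top=0$ and hence $B=0$. The other projection is symmetric.

Therefore $\widehat{\mathcal A}$ is the graph of a bijection $W(G)\to W(H)$ preserving all three operations. It matches the initial colors on links, and it matches the blocks $J_{XY}=J_{XO}J_{OY}$. By (F2), $G\equiv H$. This proves (a).

For (b), either side of the claimed equivalence implies $G\equiv H$. Then $\varphi$ matches the products $A_cA_{c'}^\top$, so corresponding stable colors have equal encodings. Distinct stable colors have distinct encodings, as shown above. $\square$

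*Proof of Corollary 3.2.* The stable color of $(x,y)$ determines its attributes, the endpoint degrees and every $M^k_{xy}$, by (F1) and (F2). It also determines the stable colors of $(x,x)$ and $(y,y)$. The stable color of $(x,x)$ determines the multiset of stable colors in row $x$.

A GRIT layer applies fixed functions to pair representations, endpoint representations and degrees, and sums along rows. By induction, all its representations are functions of stable colors. The pooled output depends only on the multiset of these colors. Now apply Theorem 3.1. $\square$

### A.5 Hardness of the Random Walk Test

*Proof of Theorem 4.1.* Orthogonal Vectors asks whether two sets $\mathcal U,\mathcal W\subseteq\{0,1\}^d$ of size $N$ contain vectors $u\in\mathcal U$ and $w\in\mathcal W$ with disjoint supports. Under SETH, for every $\delta>0$ there is a constant $c$ such that the problem with $d=c\log_2N$ has no $O(N^{2-\delta})$-time algorithm (Impagliazzo et al., 2001; Williams, 2005).

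Assume $\varepsilon<1$ and choose $c$ for $\delta=\varepsilon/2$. Choose a constant $r\geq3$ with
$$(1+2c/r)(2-\varepsilon)\le2-\varepsilon/2.$$
Pad the vectors with zeros and split each into $r$ blocks $u^1,\dots,u^r$ of length $q=\lceil d/r\rceil$.

**Construction.** An *item* $i$ has functions $a_i^1,\dots,a_i^r:\{0,1\}^q\to\{0,\pm1\}$ and a sign $p_i$. There are two kinds:

- For $u\in\mathcal U$, put $a_u^\ell(s)=\mathbf 1[s=u^\ell]$.
- For $w\in\mathcal W$ and $h\in\{0,1\}^q$, put $a_{w,h}^\ell(s)=(-1)^{h\cdot s}\,\mathbf 1[s\text{ and }w^\ell\text{ have disjoint supports}]$.

In $G$, every sign is $+1$. In $H$, the items $(w,h)$ have sign $-1$ and the others have sign $+1$.

Item $i$ has nodes $(i,x)$ for all $x\in\{\pm1\}^r$ with $\prod_\ell x_\ell=p_i$. They carry attribute $i$. Each *channel* $(\ell,s)$ has two nodes $(\ell,s,\sigma)$, where $\sigma=\pm1$, with attribute $(\ell,s)$.

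Join $(i,x)$ to $(\ell,s,\sigma)$ when $\sigma=x_\ell a_i^\ell(s)$, and delete isolated channels. Degrees depend only on attributes and agree in $G$ and $H$. Write $d_i$ for the degree of the nodes of item $i$.

Cells have size at most $b=2^{r-1}$. There are $m=O(N4^q)=O(N^{1+2c/r})$ edges. Add to both graphs a separate path on $m$ nodes with distinct new attributes. This makes $n=\Theta(m)$ and does not affect the following argument.

**Walk probabilities.** On each item class $B$, let $\xi_{B,\ell}$ be the function $x_\ell$. On a channel class $B=(\ell,s)$, let $\xi_{B,\ell}$ be the function $\sigma$. Since $r\ge3$, these functions and the class indicators $\mathbf 1_B$ are mutually orthogonal.

The adjacency entry between $(i,x)$ and $(\ell,s,\sigma)$ equals
$$\tfrac12\big(|a_i^\ell(s)|+a_i^\ell(s)\,x_\ell\,\sigma\big).$$
By orthogonality, for every $k\ge1$,
$$M^k=\sum_{B,B'}E_k(B,B')\,\mathbf 1_B\mathbf 1_{B'}^\top+\sum_{\ell}\sum_{B,B'}F_{k,\ell}(B,B')\,\xi_{B,\ell}\xi_{B',\ell}^\top,\tag{3}$$
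with the same coefficients in $G$ and $H$. They satisfy $F_{k+1,\ell}=F_{k,\ell}\,\mathrm{diag}(|B|)\,F_{1,\ell}$.

Between channels $(\ell,s)$ and $(\ell,s')$, the coefficient $F_{2,\ell}$ is a multiple of
$$\sum_i \frac{a_i^\ell(s)\,a_i^\ell(s')}{d_i}.$$
This vanishes for $s\ne s'$. Each $a_u^\ell$ has a single nonzero entry. For fixed $w$, the degree $d_{w,h}$ is independent of $h$, and $\sum_h(-1)^{h\cdot(s+s')}=0$.

The graph is bipartite between items and channels. So for items $i,j$, the coefficient $F_{k,\ell}(i,j)$ is zero for odd $k$, and for even $k$ it is a linear combination of the products $a_i^\ell(s)a_j^\ell(s)$. In particular, if $u^\ell$ and $w^\ell$ intersect, then $F_{k,\ell}$ vanishes between $u$ and $(w,h)$, in both directions and for all $k$.

**No orthogonal pair.** Fix a node in class $B$. We claim that its multiset of RRWP vectors to a class $B'$ depends only on $B$ and $B'$, and is the same in both graphs.

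If either class is a channel, at most one sign term in (3) contributes. That sign is equally often $+1$ and $-1$ over $B'$.

For nodes $(i,x)$ and $(j,y)$, the RRWP vector depends only on $i$, $j$ and $(x_\ell y_\ell)_\ell$. As $y$ varies, this sign vector ranges over all vectors with product $p_ip_j$. The range differs between $G$ and $H$ only when the two items are some $u$ and some $(w,h)$. In that case some blocks $u^\ell$ and $w^\ell$ intersect. Flipping coordinate $\ell$ then matches the two ranges without changing any walk probability.

The identity coordinate of RRWP is consistent with both cases: within one class, two nodes coincide exactly when all their sign products are $+1$.

The claim follows. By induction on rounds, GD-WL colors depend only on attributes and agree in the two graphs. This is case (i).

**An orthogonal pair $u,w$.** The nodes $(u,x)$ and $((w,0),y)$ have a common neighbor exactly when $x_\ell=y_\ell$ for some $\ell$. The only exception is $y=-x$, and this node exists in exactly one of $G$ and $H$. Both $M^2$ and shortest path distance detect the exception in one round. This is case (ii).

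An $O(n^{2-\varepsilon})$-time algorithm would therefore solve Orthogonal Vectors in $O(N^{2-\varepsilon/2})$ time, a contradiction. $\square$

### A.6 Hardness for Large Cells

*Proof of Theorem 4.2.* **Construction.** For each node $u$ of $F$, let $r=\max(1,\lceil\log_2\deg u\rceil)$. Give its neighbors $v$ distinct addresses $a(u,v)\in\mathbb F_2^r$.

The gadget of $u$ uses a vector space over $\mathbb F_2$ with basis $y_0,y_1,x_1,\dots,x_r$. For $c\in\{0,1\}$ and a string $a$ of length $j\le r$, define
$$Z_{c,a}=\mathrm{span}\Big(y_c+\sum_{i\le j}a_ix_i,\ x_{j+1},\dots,x_r\Big),\qquad Z_*=\mathrm{span}(x_1,\dots,x_r).$$

Each of these subspaces $Z$ gives a class whose nodes are the group homomorphisms $\psi:Z\to\{\pm1\}$. For $j<r$, join each node of $Z_{c,a}$ to its restrictions in $Z_{c,a0}$ and $Z_{c,a1}$. Join each node of the *root* $Z_{c,\emptyset}$ to its restriction in $Z_*$. The gadget has $O(r2^r)$ nodes and edges.

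For each node $v$ of $F$ and each $c$, add a *terminal* class $(v,c)$ with nodes $\pm1$. For every ordered adjacent pair $(u,v)$, put
$$\eta_{u,v,c}=y_c+\sum_i a(u,v)_i\,x_i.$$
Join each node $\psi$ of $Z_{c,a(u,v)}$ to the node $\sigma_{u,v,c}\,\psi(\eta_{u,v,c})$ of the terminal $(v,c)$.

In $G$, all signs $\sigma_{u,v,c}$ are $+1$. In $H$, they are independent and uniform. Every class receives its own attribute. The total size is $O(m\log m)$.

**Named functions.** On a class $Z$ in the gadget of $u$, each $\eta\in Z$ defines the function $\psi\mapsto\psi(\eta)$. Name these functions as follows:

- If $\eta=0$, use the name $0$.
- If $\eta=\eta_{u,v,c}$, multiply the function by $\sigma_{u,v,c}$ and use the name $(v,c)$.
- Otherwise use the name $(u,\eta)$.

On a terminal $(v,c)$, name the constant function $0$ and the identity function $(v,c)$.

The resulting functions $\xi_{X,\nu}$ form an orthogonal basis on each class $X$. For a name $\nu$ shared by classes $X$ and $Y$, put $B_{X,Y,\nu}=\xi_{X,\nu}\xi_{Y,\nu}^\top$. Then
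$$B_{X,Y,\nu}\,B_{Y,Y',\nu'}=\mathbf 1[\nu=\nu']\,|Y|\,B_{X,Y',\nu}.$$
Each identity block and each nonzero adjacency block is the average of $B_{X,Y,\nu}$ over the shared names. Each all-ones block is $B_{X,Y,0}$. None of these formulas depends on the signs.

**No 4-cycle.** For two classes in one gadget, the shared names correspond to the intersection of their subspaces. The signs cancel in each $B_{X,Y,\nu}$, and entrywise products follow addition in this intersection.

Any other two classes share at most one nonzero name. This is immediate if one is a terminal. For classes in the gadgets of $u\neq u'$, a shared nonzero name has the form $(v,c)$. Here $c$ is fixed by the classes, and $v$ is a common neighbor of $u$ and $u'$, of which there is at most one. The only nontrivial entrywise product is then $B_{X,Y,\nu}\circ B_{X,Y,\nu}=B_{X,Y,0}$.

So the matrices $B_{X,Y,\nu}$ span spaces closed under all three operations, with the same structure constants in $G$ and $H$. The resulting isomorphism matches the initial colors and restricts to a bijection $W(G)\to W(H)$. By (F2), $G\equiv H$.

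**A 4-cycle.** Suppose $u\ne u'$ have common neighbors $v\ne v'$. Fix $c$, and let $R$ and $R'$ be the corresponding roots in the gadgets of $u$ and $u'$.

Multiply the adjacency blocks from $R$ down to the terminal $(v,c)$, then the matrix $2I-J$ on that terminal, and then the adjacency blocks up to $R'$. The result is $B_{R,R',(v,c)}$. Obtain $B_{R,R',(v',c)}$ in the same way.

Take their entrywise product. Multiply it on the left and right by the adjacency blocks to the two classes $Z_*$, and call the result $Q_c$.

The sum $\eta_{u,v,c}+\eta_{u,v',c}$ lies in $Z_*$ and does not depend on $c$. The same holds for $u'$. Therefore
$$Q_c=\sigma_{u,v,c}\,\sigma_{u,v',c}\,\sigma_{u',v,c}\,\sigma_{u',v',c}\;Q$$
for a nonzero matrix $Q$ independent of $c$.

In $G$ we have $Q_0=Q_1$. In $H$ we have $Q_0=-Q_1$ with probability $1/2$. Both matrices are built from the initial colors by the three operations, so in that event no map as in (F2) exists. Hence $G\not\equiv H$. $\square$
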